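\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathbf{V}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\Ch}{\mathit{Ch}}

\title{A Short Proof of the General Identifiability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

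\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{kivva2022}
on general identifiability: under positivity, a collection of experiments
identifies the distribution $Q[\bS]$ of a single c-component $\bS$ if and
only if one of the experiments does so alone. We perturb a model of
independent fair coins by one parity term for each hedge, and choose the
weights so that these terms cancel. The resulting model is positive by
construction and has binary observed variables. It does not depend on the
collection, since it looks like fair coins in every experiment that fails
to identify $Q[\bS]$. We do not assume the completeness of the classical
identification algorithm. We deduce it from the same model, together with
the completeness of the algorithm for general identifiability.
\end{abstract}

\section{Introduction}

The identification problem (ID) asks whether a causal graph and the
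distribution $P(\V)$ of its observed variables determine the effect
$P_{\x}(\Y)$ of an intervention \citep{pearl1995}. \citet{tian2003} gave an
algorithm for this problem, and its completeness was established by
\citet{shpitser2006} and \citet{huang2008}.

Later work allowed experimental data as input. \citet{bareinboim2012}
treated experiments on all subsets of a fixed set of variables.
\citet{lee2019} allowed an arbitrary collection of experiments and called
the problem general identifiability (gID). \citet{kivva2022} showed that gID
requires a positivity assumption, which the models in the completeness proof
of \citet{lee2019} violate. They then proved that, for positive models, gID
reduces to separate instances of ID (Theorem~\ref{thm:main} below). An
erratum by \citet{lee2022} also addresses positivity.

The hard direction of the reduction asks for two positive models that
disagree on the target and agree on all the available experiments at once.
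We obtain them from one formula. Let the target be $Q[\bS]$, the
distribution of a single c-component $\bS$ when all other observed variables
are set by intervention. Given any small real numbers $c_{\B}$, one for each
hedge $\B$ of $\bS$, we construct a positive model on $\pm1$-valued observed
variables in which
\[
  Q[\A]=2^{-|\A|}\Big(1+\prod_{W\in\bS}w\sum_{\B\subseteq\A}c_{\B}\Big)
  \qquad\text{for every }\A\subseteq\V .
\]
Here $\bS$ itself counts as a hedge. Because hedges are closed under unions,
the $c_{\B}$ can be chosen so that the sum is nonzero when $\bS$ is the only
hedge in $\A$, and zero otherwise. Comparing this model with independent
fair coins proves the hard direction.

Our contribution is this proof (Section~\ref{sec:main}). It uses no earlier
identifiability result. It also gives slightly more than the original
statement, namely one pair of models with binary observed variables that
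serves for all insufficient collections of experiments. A short additional
argument covers arbitrary effects $P_{\x}(\Y)$ (Theorem~\ref{thm:algo}).

\section{Preliminaries}\label{sec:pre}

\subsection{Terminology}

We work in the setting of \citet{kivva2022}. Variables are discrete, lower
case letters stand for their values, and bold letters stand for sets. The
graph $\G$ is a finite DAG with observed vertices $\V$ and unobserved
vertices $\U$. We write $\Pa(W)$ and $\Ch(W)$ for the parents and children
of $W$. The graph is semi-Markovian: each $U\in\U$ has no parents and
exactly two children, which are said to be joined by a \emph{bidirected
edge}.

For $\A\subseteq\V$, the graph $\G[\A]$ is induced by $\A$ and those
$U\in\U$ with $\Ch(U)\subseteq\A$. The \emph{c-components} of $\A$ are its
connected components under the bidirected edges of $\G[\A]$. A
\emph{single c-component} is a nonempty set with only one c-component.

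A \emph{model} on $\G$ consists of a domain for each variable, a
distribution for each $U\in\U$, and a conditional distribution
$P(w\mid\Pa(W))$ for each $W\in\V$. The unobserved variables are
independent. Equivalently, each variable is a function of its parents and of
its own independent noise. As in \citet{kivva2022}, this function may ignore
some of the parents. A model is \emph{positive} if $P(\bv)>0$ for all $\bv$,
and $\mathbb{M}^+(\G)$ is the class of positive models.

The distribution of $\A$ under an intervention on $\V\setminus\A$ is
\begin{equation}\label{eq:Q}
  Q[\A](\bv):=P_{\bv\setminus\mathbf{a}}(\mathbf{a})
  =\mathbb{E}_{\U}\Big[\prod_{W\in\A}P(w\mid\Pa(W))\Big],
\end{equation}
where all observed variables on the right take their values from $\bv$.
Thus $Q[\V]=P(\V)$ and $Q[\varnothing]=1$.

\subsection{Identifiability and general identifiability}

\begin{definition}[g-identifiability]\label{def:gid}
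Let $\mathbb{A}$ be a collection of subsets of $\V$, and let
$\X,\Y\subseteq\V$ be disjoint. The effect of $\X$ on $\Y$ is
\emph{g-identifiable from $(\mathbb{A},\G)$} if any two models in
$\mathbb{M}^+(\G)$ that have the same observed domains and agree on $Q[\A]$
for all $\A\in\mathbb{A}$ also agree on $P_{\x}(\y)$ for all $\x,\y$. When
$\X=\V\setminus\Y$, we say that $Q[\Y]$ is g-identifiable.
\emph{Identifiable from $\G$} means g-identifiable from $(\{\V\},\G)$.
\end{definition}

\subsection{Hedges}

\begin{definition}[hedge]\label{def:hedge}
Let $\bS\subseteq\V$ be a single c-component. A \emph{hedge} of $\bS$ is a
single c-component $\B\supseteq\bS$ such that every vertex of
$\B\setminus\bS$ has a child in $\B$. The family of hedges of $\bS$ is
denoted by $\mathbb{H}$. A set $\A\subseteq\V$ \emph{isolates} $\bS$ if
$\bS\subseteq\A$ and $\A$ contains no hedge other than $\bS$.
\end{definition}

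Since $\G$ is acyclic, the condition on children says that every vertex of
$\B$ is an ancestor of $\bS$ in $\G[\B]$ (a vertex is its own ancestor). So
this is the hedge of \citet{shpitser2006} in the vertex-set form of
\citet{akbari2022}, except that we allow $\B=\bS$.

A union of hedges is a hedge. Indeed, it is connected by bidirected edges
because all hedges contain $\bS$, and the condition on children passes to
unions.

\medskip\noindent\textbf{Example 1:}
Let $\V=\{R,T_1,T_2\}$, with edges $T_i\to R$ and $T_i\leftrightarrow R$ for
$i=1,2$. The hedges of $\bS=\{R\}$ are $\{R\}$, $\{R,T_1\}$, $\{R,T_2\}$ and
$\V$. The only set that isolates $\bS$ is $\bS$.

\section{On the earlier proofs of completeness}\label{sec:earlier}

We first recall how the known proofs proceed, and then list the ideas that
we borrow.

\subsection{Earlier constructions}

\citet{lee2019} assemble one hedge per relevant experiment into a
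\emph{thicket}, split the hedges into \emph{hedgelets}, and define Boolean
equations over this decomposition. Their erratum \citep{lee2022} modifies
the equations to enforce positivity and keeps the decomposition.

\citet{kivva2022} start from the hedge criterion for ID and pass to a
subgraph made of one c-forest per experiment. They reduce the problem to a
linear system for the distribution of one unobserved variable. They then
design a model, using arithmetic modulo $2$ and modulo a larger even number,
for which that system is solvable. Positivity, agreement on the inputs and
disagreement on the target each take a separate lemma. A second construction
handles the case in which no available set contains $\bS$. These models are
also the starting point of \citet{kivva2023} for conditional effects. For
ways of extending elementary counterexamples to other problems, see the
recent preprint \citep{extending2026}.

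In the proof below, positivity can be read off the definition of the model.
Agreement and disagreement are instances of one identity, which also covers
the sets that do not contain $\bS$. The hedge criterion for ID comes out as a
special case.

\subsection{Borrowed ideas}

Multiplying signs along a c-forest, so that each unobserved sign occurs
twice, is the parity argument of \citet{shpitser2006}. Giving the unobserved
variables separate coordinates for separate hedges follows \citet{lee2019}
and \citet{kivva2022}. The union of all hedges is the hedge hull of
\citet{akbari2022}. Our weights are the M\"obius function of $\mathbb{H}$
\citep{rota1964}.

The closest technique is that of \citet{evans2018}, who computes the
dimension of a latent variable model by perturbing the uniform distribution
along bidirected-connected sets. Lemma~\ref{lem:model} is a perturbation of
this kind, evaluated exactly and under all interventions. What is new, to our
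knowledge, is to superpose all hedges with signed weights so that they cancel
one another.

\section{A criterion and an algorithm for gID}\label{sec:algo}

The equivalence of (i) and (ii) below is Theorem~1 of \citet{kivva2022}. We
prove it through the graphical condition (iii).

\begin{theorem}\label{thm:main}
For a single c-component $\bS\subseteq\V$ and a collection $\mathbb{A}$ of
subsets of $\V$, the following are equivalent.
\begin{enumerate}
  \item[(i)] $Q[\bS]$ is g-identifiable from $(\mathbb{A},\G)$.
  \item[(ii)] For some $\A\in\mathbb{A}$ containing $\bS$, $Q[\bS]$ is
        identifiable from $\G[\A]$.
  \item[(iii)] Some $\A\in\mathbb{A}$ isolates $\bS$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:main} contains the proof. Algorithm~\ref{alg:gid} restates
the gID algorithm of \citet{kivva2022}. Its test
$\textbf{Hull}(\bS,\A)=\bS$ is their subroutine
$\textbf{ID\_Single}(\bS,\G[\A])$.

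\begin{algorithm}[ht]
\caption{The gID algorithm of \citet{kivva2022}}\label{alg:gid}
\begin{algorithmic}[1]
  \STATE \textbf{Function GID}$(\X,\Y,\mathbb{A},\G)$
  \STATE $\D\gets$ the observed ancestors of $\Y$ in $\G[\V\setminus\X]$
  \FOR{each c-component $\bS$ of $\D$}
    \IF{no $\A\in\mathbb{A}$ has $\bS\subseteq\A$ and
        $\textbf{Hull}(\bS,\A)=\bS$}
      \STATE \textbf{Return} False
    \ENDIF
  \ENDFOR
  \STATE \textbf{Return} True
\end{algorithmic}
\hrulefill
\begin{algorithmic}[1]
  \STATE \textbf{Function Hull}$(\bS,\A)$
  \REPEAT
    \STATE $\C\gets$ the observed ancestors of $\bS$ in $\G[\A]$
    \STATE $\A\gets$ the c-component of $\C$ containing $\bS$
  \UNTIL{$\A$ is unchanged}
  \STATE \textbf{Return} $\A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algo}
Let $\X,\Y\subseteq\V$ be disjoint, and let $\D$ be the set of observed
ancestors of $\Y$ in $\G[\V\setminus\X]$. The effect of $\X$ on $\Y$ is
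g-identifiable from $(\mathbb{A},\G)$ if and only if every c-component of
$\D$ is isolated by some member of $\mathbb{A}$. Algorithm~\ref{alg:gid}
returns True exactly in this case.
\end{theorem}

This recovers Theorem~2 of \citet{kivva2022} and, for $\mathbb{A}=\{\V\}$,
the completeness of the classical ID algorithm. It is proved in
Appendix~\ref{app:algo}.

\section{Main result: Theorem 1}\label{sec:main}

We show that (iii) is sufficient and necessary for (i). The equivalence with
(ii) then follows by applying this fact to the graphs $\G[\A]$.

\paragraph{Sufficient part:}
That (iii) implies (i) is the following classical fact. A proof is included
in Appendix~\ref{app:sound}.

\begin{lemma}[\citealp{tian2003}]\label{lem:sound}
If $\A$ isolates $\bS$, then $Q[\bS]$ is obtained from $Q[\A]$ by a formula
that is valid in every positive model.
\end{lemma}

\paragraph{Necessary part:}
We construct two positive models that differ on $Q[\A]$ exactly when $\A$
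isolates $\bS$. All observed variables take values in $\{-1,1\}$. Put
\[
  h:=|\mathbb{H}|,\qquad \chi(\bv):=\prod_{W\in\bS}w .
\]
Throughout this section, $\B$ ranges over $\mathbb{H}$.

\paragraph{One parity term per hedge:}
Each hedge can be given its own weight, and the weights add up.

\begin{lemma}\label{lem:model}
Let $(c_{\B})_{\B\in\mathbb{H}}$ be real numbers with
$|c_{\B}|\le(2h)^{-|\B|}$. There is a model in $\mathbb{M}^+(\G)$ such that,
for all $\A\subseteq\V$ and $\bv\in\{-1,1\}^{\V}$,
\begin{equation}\label{eq:formula}
  Q[\A](\bv)=2^{-|\A|}\Big(1+\chi(\bv)\sum_{\B\subseteq\A}c_{\B}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let each $U\in\U$ be a vector $(U_{\B})_{\B\in\mathbb{H}}$ of independent
uniform signs. For each hedge $\B$ and each $Z\in\B\setminus\bS$, fix a child
$\sigma_{\B}(Z)\in\B$. For $W\in\B$, define the sign
\[
  m_{\B,W}:=w\prod_{\substack{Z\in\B\setminus\bS\\ \sigma_{\B}(Z)=W}}z
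  \prod_{\substack{U\in\U\\ W\in\Ch(U)\subseteq\B}}u_{\B}.
\]
In the product of these signs over $W\in\B$, each variable of $\bS$ occurs
once, each variable of $\B\setminus\bS$ occurs twice, and each $u_{\B}$
occurs twice or not at all. Hence
\begin{equation}\label{eq:parity}
  \prod_{W\in\B}m_{\B,W}=\chi(\bv).
\end{equation}

Write $c_{\B}=\prod_{W\in\B}a_{\B,W}$ with real factors of absolute value
$|c_{\B}|^{1/|\B|}\le 1/(2h)$, and set
\begin{equation}\label{eq:kernel}
  P(w\mid\Pa(W)):=\frac12\Big(1+\sum_{\B\ni W}a_{\B,W}\,m_{\B,W}\Big),
  \qquad W\in\V .
\end{equation}
Each $m_{\B,W}$ is $w$ times a function of the parents of $W$, so the values
of \eqref{eq:kernel} at $w=\pm1$ add up to $1$. Both values lie in
$[1/4,3/4]$. We have therefore defined a positive model on $\G$.

Substitute \eqref{eq:kernel} into \eqref{eq:Q}, take out the factor
$2^{-|\A|}$, and expand the product. In each term, every $W\in\A$ selects
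either the summand $1$ or a hedge $\B\ni W$. Let $\J_{\B}\subseteq\A\cap\B$
be the set of vertices that select $\B$. These sets are pairwise disjoint.

Suppose that some $\J_{\B}$ is neither empty nor all of $\B$. Since $\B$ is a
single c-component, some $U\in\U$ has one child in $\J_{\B}$ and the other in
$\B\setminus\J_{\B}$. The sign $u_{\B}$ then occurs exactly once in the term,
so the term has expectation zero.

In every other term, each $\J_{\B}$ is $\varnothing$ or $\B$. At most one of
them is nonempty, because they are disjoint and all hedges contain $\bS$.
This leaves the term $1$ and one term for each hedge $\B\subseteq\A$. By
\eqref{eq:parity}, the latter equals $c_{\B}\,\chi(\bv)$.
\end{proof}

\paragraph{Choosing the weights:}
Define integers $\mu_{\B}$ recursively by
\[
  \mu_{\bS}:=1,\qquad
  \mu_{\C}:=-\sum_{\B\subsetneq\C}\mu_{\B}
  \quad\text{for }\C\in\mathbb{H}\setminus\{\bS\}.
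\]
For the four hedges of Example~1, they are $1,-1,-1,1$.

\begin{lemma}\label{lem:weights}
The sum $\sum_{\B\subseteq\A}\mu_{\B}$ equals $1$ if $\A$ isolates $\bS$, and
$0$ otherwise.
\end{lemma}

\begin{proof}
If $\bS\nsubseteq\A$, the sum is empty. Otherwise, the union $\C$ of the
hedges contained in $\A$ is a hedge, and the sum equals
$\sum_{\B\subseteq\C}\mu_{\B}$. By the recursion, this is $1$ if $\C=\bS$ and
$0$ if $\C\ne\bS$.
\end{proof}

Let $\delta:=(2h)^{-|\V|}/\max_{\B}|\mu_{\B}|>0$. Apply
Lemma~\ref{lem:model} with $c_{\B}=0$ to get a model $\M_1$ of independent
fair coins, and with $c_{\B}=\delta\mu_{\B}$ to get a model $\M_2$. By
Lemma~\ref{lem:weights},
\begin{equation}\label{eq:pair}
  Q^{\M_1}[\A]=2^{-|\A|},\qquad
  Q^{\M_2}[\A]=
  \begin{cases}
    2^{-|\A|}(1+\delta\chi) & \text{if $\A$ isolates $\bS$},\\
    2^{-|\A|} & \text{otherwise}.
  \end{cases}
\end{equation}
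If (iii) fails, these two positive models agree on $Q[\A]$ for all
$\A\in\mathbb{A}$. They disagree on $Q[\bS]$, since $\bS$ isolates itself.
Hence (i) fails.

\paragraph{From hedges to classical identifiability:}
We have shown that (i) and (iii) are equivalent for every graph and every
collection. Let $\bS\subseteq\A\subseteq\V$, and apply this to the graph
$\G[\A]$ and the collection $\{\A\}$. The hedges of $\bS$ in $\G[\A]$ are its
hedges in $\G$ that are contained in $\A$. So $Q[\bS]$ is identifiable from
$\G[\A]$ if and only if $\A$ isolates $\bS$. Thus (ii) and (iii) are
equivalent, and Theorem~\ref{thm:main} is proved. \qed

\medskip\noindent\textbf{Example 2:}
Take the graph on which \citet[Figure~2]{kivva2022} exhibit the failure of
positivity in the models of \citet{lee2019}. Its observed vertices form the
path $T_3\to T_2\to T_1\to R$, and $\Ch(U_1)=\{R,T_2\}$,
$\Ch(U_2)=\{T_1,T_3\}$, $\Ch(U_3)=\{R,T_3\}$. The hedges of $\bS=\{R\}$ are
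$\{R\}$ and $\V$, with weights $1$ and $-1$. Only one coordinate $u_i$ of
each $U_i$ is used. With $\epsilon=1/4$ and $\delta=\epsilon^4$, the model
$\M_2$ is
\begin{align*}
  P(t_3\mid u_2,u_3)&=\tfrac12(1+\epsilon\,t_3u_2u_3), &
  P(t_2\mid t_3,u_1)&=\tfrac12(1+\epsilon\,t_2t_3u_1),\\
  P(t_1\mid t_2,u_2)&=\tfrac12(1+\epsilon\,t_1t_2u_2), &
  P(r\mid t_1,u_1,u_3)&=\tfrac12(1+\epsilon^4r-\epsilon\,rt_1u_1u_3).
\end{align*}
Then $P(\bv)=\frac1{16}(1+\epsilon^4r-\epsilon^4r)=\frac1{16}$, as for fair
coins, whereas $Q[\{R\}]=\frac12(1+\epsilon^4r)\neq\frac12$.

\begin{remark}
Theorem~\ref{thm:main} remains true if the observed variables have prescribed
finite domains with at least two values each. Split each domain into two
nonempty classes labeled $\pm1$. Generate the label of each variable as in
$\M_1$ or $\M_2$, and then draw its value uniformly from that class. This
multiplies each $Q[\A]$ by a positive factor common to both models.
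\end{remark}

\begin{remark}
Each unobserved variable of $\M_2$ takes $2^h$ values, and $h$ can be
exponential in $|\V|$. This is allowed, since Definition~\ref{def:gid} puts
no bound on the unobserved domains.
\end{remark}

\section{Conclusion}

The hard direction of the general identifiability theorem follows from
expanding one product and from the closure of hedges under unions. The
argument yields one positive model with binary observed variables that
differs from fair coins in exactly those experiments that identify $Q[\bS]$.
The completeness of both the ID and the gID algorithm follows from this
model.

\appendix

\section{Technical proofs}

We use three consequences of \eqref{eq:Q}, valid for all $\A\subseteq\V$.
\begin{enumerate}
  \item[(Q1)] In a positive model, $Q[\A]\ge Q[\V]>0$. This holds because
        every factor in \eqref{eq:Q} lies in $[0,1]$.
  \item[(Q2)] If $W\in\A$ has no child in $\A$, then
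        $\sum_wQ[\A]=Q[\A\setminus\{W\}]$. This holds because $w$ occurs
        only in the factor $P(w\mid\Pa(W))$.
  \item[(Q3)] If no bidirected edge joins $\C\subseteq\A$ to
        $\A\setminus\C$, then $Q[\A]=Q[\C]\,Q[\A\setminus\C]$. This holds
        because the two groups of factors involve disjoint sets of
        independent unobserved variables.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:sound}}\label{app:sound}

We follow \citet{tian2003} and use induction on $|\A|$. The case $\A=\bS$ is
trivial, so assume $\A\ne\bS$. Then $\A$ is not a hedge. It suffices to
compute $Q[\C]$ from $Q[\A]$ for some $\C$ with
$\bS\subseteq\C\subsetneq\A$, since any such $\C$ also isolates $\bS$.

If some $W\in\A\setminus\bS$ has no child in $\A$, take
$\C=\A\setminus\{W\}$ and use (Q2).

Otherwise, $\A$ is not a single c-component, and we take $\C$ to be its
c-component containing $\bS$. List $\A$ in topological order as
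$W_1,\dots,W_n$, and let $\A_j=\{W_1,\dots,W_j\}$. By (Q2), every $Q[\A_j]$
is a marginal of $Q[\A]$. By (Q3),
$Q[\A_j]=Q[\A_j\cap\C]\,Q[\A_j\setminus\C]$. When $W_j\in\C$, we have
$\A_j\setminus\C=\A_{j-1}\setminus\C$. Therefore
\[
  \prod_{j:\,W_j\in\C}\frac{Q[\A_j]}{Q[\A_{j-1}]}
  =\prod_{j:\,W_j\in\C}\frac{Q[\A_j\cap\C]}{Q[\A_{j-1}\cap\C]}
  =Q[\C],
\]
where the denominators are nonzero by (Q1) and the second product
telescopes. \qed

\subsection{Proof of Theorem~\ref{thm:algo}}\label{app:algo}

No vertex of $\V\setminus(\X\cup\D)$ has a child in $\D$. Summing these
vertices out in reverse topological order and using (Q2), we get
\begin{equation}\label{eq:marginal}
  P_{\x}(\mathbf{d})=\sum_{\V\setminus(\X\cup\D)}Q[\V\setminus\X]=Q[\D].
\end{equation}

\paragraph{Sufficient part:}
Let $\bS_1,\dots,\bS_l$ be the c-components of $\D$. By \eqref{eq:marginal}
and (Q3),
\[
  P_{\x}(\y)=\sum_{\D\setminus\Y}\ \prod_{i=1}^lQ[\bS_i].
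\]
If each $\bS_i$ is isolated by a member of $\mathbb{A}$, then
Lemma~\ref{lem:sound} computes every factor from the available
distributions.

\paragraph{Necessary part:}
Suppose that no member of $\mathbb{A}$ isolates a c-component $\bS$ of $\D$.
Let $\M_1,\M_2$ be the models in \eqref{eq:pair} for this $\bS$. The set $\D$
isolates $\bS$, because $\bS$ is a maximal single c-component in $\D$. By
\eqref{eq:pair} and \eqref{eq:marginal}, the mean of $\chi$ under any
intervention on $\X$ is $0$ in $\M_1$ and $\delta$ in $\M_2$.

We carry this difference to $\Y$ with one extra bit per vertex. This is a
form of the device that \citet{huang2008} and \citet{kivva2022} apply one
edge at a time. For each $Z\in\D\setminus\Y$, fix a child $\tau(Z)\in\D$. In
both models, replace each $W\in\D$ by a pair $(W,W')$. The original variables
are generated as before, ignoring the new coordinates, and
\begin{equation}\label{eq:extra}
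  W':=N_W\,\xi_W\prod_{\substack{Z\in\D\setminus\Y\\ \tau(Z)=W}}Z',
  \qquad
  \xi_W:=\begin{cases}W&\text{if }W\in\bS,\\ 1&\text{otherwise}.\end{cases}
\end{equation}
Here the $N_W$ are independent noise signs with $P(N_W=1)=3/4$.

The conditional distribution of $(W,W')$ is that of $W$ times a factor $k_W$
with values in $\{1/4,3/4\}$. This factor involves no variable of $\U$ and is
the same in both models. By \eqref{eq:Q}, each $Q[\A]$ is thus multiplied by
$\prod_{W\in\A\cap\D}k_W$. So the extended models are positive, and they
agree on $Q[\A]$ for all $\A\in\mathbb{A}$.

An intervention on $\X$ leaves the equations \eqref{eq:extra} in force, since
$\D\cap\X=\varnothing$. Multiply them over $W\in\D$. Each $Z'$ with
$Z\in\D\setminus\Y$ occurs once on each side and cancels, which leaves
\[
  \prod_{W\in\Y}W'=\chi\prod_{W\in\D}N_W .
\]
The $N_W$ have mean $1/2$ and are independent of the original variables.
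Under the intervention, the left side therefore has mean $0$ in the first
extended model and $2^{-|\D|}\delta$ in the second. It is a function of the
extended variables in $\Y$, so the two models disagree on $P_{\x}(\Y)$.

\paragraph{The algorithm:}
A pass through the loop of \textbf{Hull} keeps every hedge contained in the
current set, because a hedge is a single c-component containing $\bS$ whose
vertices reach $\bS$ by directed paths inside it. The pass leaves the current
set unchanged if that set is a hedge, and shrinks it otherwise. Hence
$\textbf{Hull}(\bS,\A)$ is the largest hedge contained in $\A$. It equals
$\bS$ exactly when $\A$ isolates $\bS$. \qed

\end{document}
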